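# Reward-Free Feature Selection for Factored MDPs: An Exact Memory Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection aims to make the cost of learning a factored MDP depend on the in-degree $J$ of the necessary features, and not on the in-degree $L$ of all $n$ features. We ask whether this is possible when the task is revealed only after exploration. The answer depends on the memory of the output policy, even though the state is fully observed. Suppose features take $d$ values and $k$ necessary features do not appear in the reward. We prove that with fewer than $d^k$ memory states, sufficiently accurate learning takes $\Omega(n^L)$ episodes for fixed $d,k,L$. Markov policies can require $2^{\Omega(n)}$ episodes when $J=2$. We also give an algorithm that uses $d^k$ memory states and whose sample complexity has exponent $J$. The threshold is therefore exact.

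## 1 Introduction

An agent often performs many tasks in one environment, and each task involves only part of what the agent senses. It would be useful to explore once, and to decide which features matter later, when a task arrives. This exploration should not have to pay for complicated features that the tasks never need.

Guo and Brunskill (2017) study a single task in a factored Markov decision process (FMDP). Under a diameter assumption and a Superset Assumption, they give a sample complexity bound that is exponential only in the in-degree of the necessary features. Their selection phase, LearnAndSelect, is steered by artificial rewards and not by the task. This suggests a stronger guarantee: one exploration phase, at a similar cost, might serve every task whose necessary features have small in-degree.

In this paper we determine when that improvement is possible. Call a necessary feature *indirect* if the reward does not mention it, and let $k$ be the number of indirect features. For fixed $d$, $k\geq1$ and $2\le J\le L$, with constant accuracy and horizon $O(n)$, we obtain the following.

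| Memory states of the output policy | Episodes needed |
|---|---|
| $1$ to $d^k/2$, including Markov policies | $n^{L+O(1)}$ |
| $d^k$ or more | $n^{J+O(1)}$ |

The first row extends to $d^k-1$ memory states at a smaller constant error. Its lower bound needs just one unnecessary feature of large in-degree. We also prove an exponential lower bound in the stationary average reward setting of Guo and Brunskill, with polynomial diameter and mixing time.

The main idea is that a learner may be unable to tell a necessary feature from a copy of it. It can, however, find the features whose *randomness* affects the reward. A policy can read those features and simulate the others privately. Our lower bound shows that, in the worst case, this simulation cannot be compressed by even one memory state.

## 2 Related Work

Kearns and Koller (1999) treat FMDPs with known structure. Strehl et al. (2007), Diuk et al. (2009), Chakraborty and Stone (2011), and Rosenberg and Mansour (2021) learn the structure, at a cost exponential in the in-degree of all features. Guo and Brunskill (2017) replace this by the in-degree of the necessary features. Their learner observes rewards while exploring, so our lower bounds limit extensions of their theorem and do not contradict it. Kroon and Whiteson (2009) and Wang et al. (2022) select features from a learned model for reuse in other tasks, without sample complexity bounds.

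Efroni et al. (2022) learn policies that provably ignore exogenous features. Those features evolve independently of the actions and of the relevant state, and the bounds are exponential in the number of relevant features. Our unnecessary features may depend on everything, and there may be many necessary ones.

The reward-free protocol is due to Jin et al. (2020). In tabular MDPs, linear MDPs (Wagenmaker et al., 2022), and the nonlinear classes of Chen et al. (2022), the sample-efficient learners output Markov policies.

Memory is known to help when the MDP is uncertain (Wiesemann et al., 2013). The closest result is that of Ghosh et al. (2022), who give a dataset and a prior for which Markov policies are far from Bayes-optimal. Our learner chooses its own data, and we determine how much memory it needs. To our knowledge, this is the first exponential separation in reward-free sample complexity between Markov and finite-memory outputs.

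Several tools are borrowed. Pairwise comparison of parent sets comes from the Adaptive $k$-Meteorologists algorithm (Diuk et al., 2009). Testing a model against value functions follows Sun et al. (2019). Assigning a failure to one of several random sources is close in spirit to Alon et al. (2022). Our coupling is correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007).

## 3 Setting

An episodic FMDP has $n$ features with values in $\Sigma=\mathbb Z_d$, a finite action set $A$, a horizon $H$, and a known start state $s_1$. We write $s[Z]$ for the restriction of a state to a feature set $Z$. For $h<H$,
$$P_h(s'\mid s,a)=\prod_{i=1}^n P_{h,i}\big(s'[i]\mid s[\mathrm{Par}_{h,i}],a\big),$$
where $\mathrm{Par}_{h,i}$ is the set of features on which $P_{h,i}$ actually depends. The *in-degree* of feature $i$ is $\max_h|\mathrm{Par}_{h,i}|$. A feature set is *closed* if it contains the parents of its members at every step.

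A *task* consists of a set $R$ of *named* features and rewards $r_h(s[R],a)\in[0,1]$. Its *necessary features* are the smallest closed set $F\supseteq R$, and its *indirect features* are $F\setminus R$. The in-degree of the task is the largest in-degree in $F$. A policy is $\epsilon$-optimal if its expected total reward is at least $V^*-\epsilon$, where $V^*$ is the optimum over all policies.

A *$W$-state policy* has a memory $\mu_h$ with at most $W$ possible values and a fixed initial value. At step $h$ it draws $(a_h,\mu_{h+1})$ from an arbitrary distribution depending on $(h,s_h,\mu_h)$. Randomized Markov policies are the case $W=1$. The policy *reads only $C$* if this distribution depends on $s_h$ only through $s_h[C]$.

A learner explores for at most $N$ episodes, without knowing the transitions, the parent sets or the task. It then receives a task and outputs a policy. It is an *$(\epsilon,\delta,W)$-learner* for a family of FMDP–task pairs if, on each pair, it outputs an $\epsilon$-optimal $W$-state policy with probability at least $1-\delta$. The learner's own memory and computation are unrestricted.

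We write $\|P-Q\|$ for total variation distance.

## 4 Difficulty of Selecting Features Before the Task

Consider a coin $c$ whose value is copied into two features $y_0,y_1$ and then erased. The agent must report the value. The environment checks the report against one copy, $y_\theta$, so the other copy is unnecessary. While the copies agree, no data reveals $\theta$.

Now let the unnecessary copy flip, just as the coin is erased, in episodes where the agent began by entering a long password. Exploration is unlikely to find the password. A later task can nevertheless pay the agent for entering it. A Markov policy then sees two conflicting copies and does not know which to trust. A policy with one bit of memory can remember the coin.

### 4.1 Intuition for an Influence Test

In a general FMDP, the learner must work out what to read and what to remember. Suppose its model wrongly uses $y_{1-\theta}$ for the check. Changing the *value* of $y_{1-\theta}$ changes the predicted reward, so this feature looks important. Redrawing the *random seed* of its transition changes nothing, because the feature is a deterministic copy. Redrawing the seed of $c$ does have an effect.

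This distinction holds in general. With the actions held fixed, the seed of an unnecessary feature cannot affect a necessary one. Any model that tracks the truth under all policies inherits this property approximately, even if its parent sets are wrong. So a feature whose seed is influential in the model is necessary, and is safe to read. The other features can be simulated with private seeds.

## 5 Algorithm

The matching upper bound uses two procedures. ExploreAndBlame runs without a task, and SelectAndSimulate runs without further samples. Given $J$ and $\epsilon,\delta\in(0,1)$, set
$$\eta=\frac{\epsilon}{2(n+1)H},\qquad \beta=\frac\eta2,\qquad \alpha=\frac{\beta}{22nH},$$
$$m=\left\lceil\frac{\ln(2^{d+1}nHd^J|A|/\delta)}{2\alpha^2}\right\rceil,\qquad \tau=\frac{\ln(4nH/\delta)}{8\alpha}.$$
Let $B=\sum_{j\le J}\binom nj$.

### 5.1 ExploreAndBlame

A *candidate* $(h,i,Z)$, with $h<H$ and $|Z|\le J$, proposes $Z$ as $\mathrm{Par}_{h,i}$. A *cell* $(h,Z,z,a)$ records transitions made at step $h$ with $s_h[Z]=z$ and $a_h=a$. It becomes *known*, and stops recording, once it holds $m$ transitions.

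The prediction $\hat P_{h,i,Z}(s,a)$ is the empirical distribution of the next value of feature $i$ in cell $(h,Z,s[Z],a)$. It is uniform if that cell is not yet known.

The algorithm keeps a set $G$ of features and a set of *live* candidates. Initially these contain everything. A triple $(h,s,a)$ with $h<H$ is *unsettled* if either

- some live candidate at step $h$ has an unknown cell at $(s,a)$, or
- two live candidates for the same $(h,i)$ have predictions at $(s,a)$ more than $5\alpha$ apart.

A *model* $\sigma$ on $S\subseteq G$ chooses a live candidate $(h,i,Z)$ with $Z\subseteq S$ for every $i\in S$ and $h<H$. Its predictions define an FMDP on $S$.

Every candidate has a *blame score* and a *dispute score*, both initially zero. To *charge* a score of $(h,i,Z)$ with a test $g:\Sigma\to[0,1]$ is to add
$$\mathbb E_{x\sim\hat P_{h,i,Z}(s_h,a_h)}[g(x)]-g(s_{h+1}[i])-2\alpha. \tag{1}$$

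**Algorithm 1: ExploreAndBlame.** Repeat the following steps.

1. Choose any model $\sigma_0$ on $G$. Find a deterministic Markov policy $\pi$ that maximizes the probability, in $\sigma_0$, of meeting an unsettled triple. Let $v_h(s)$ be this probability from state $s$ at step $h$, so $v_H=0$. If $v_1(s_1)\le\beta$, stop.
2. Run $\pi$ for one episode. Let $T$ be its first unsettled step, with $T=H$ if there is none.
3. For each $h<T$ and $i\in G$, charge the blame score of the candidate that $\sigma_0$ uses at $(h,i)$. The test is $g(x)=\mathbb E[v_{h+1}(s')]$. Here $s'[i]=x$, features $j<i$ take their observed values $s_{h+1}[j]$, and features $j>i$ are drawn from $\sigma_0$ at $(s_h,a_h)$.
4. If $T<H$ and some live candidate has an unknown cell at $(T,s_T,a_T)$, record the transition in every such cell.
5. If $T<H$ and step 4 did not apply, take two live candidates for the same $(T,i)$ and a set $\Sigma'\subseteq\Sigma$ such that, at $(s_T,a_T)$, the first gives $\Sigma'$ over $5\alpha$ more probability than the second. Charge their dispute scores with $\mathbf 1_{\Sigma'}$ and $1-\mathbf 1_{\Sigma'}$, respectively.
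6. Discard every candidate with a score above $\tau$. While some $i\in G$ lacks a live candidate at some step, remove $i$ from $G$, discard its candidates, and discard all candidates that propose it as a parent.

Step 6 ensures that a model on $G$ always exists, and that whether a triple is unsettled depends on $s$ only through $s[G]$.

### 5.2 SelectAndSimulate

A *seed* $\omega$ is an infinite sequence of independent uniform pairs $(x,z)\in\Sigma\times[0,1]$. For a distribution $P$ on $\Sigma$, let $\Phi(P,\omega)$ be the $x$ of the first pair with $z\le P(x)$.

Take an array of seeds $U=(U_{h,i})$ and an action sequence $\mathbf a$. Let $X(U,\mathbf a)$ be the trajectory of the true FMDP in which the transition of feature $i$ at step $h$ is sampled by $\Phi$ with seed $U_{h,i}$. Define $X^\sigma(U,\mathbf a)$ in the same way for a model $\sigma$.

A random pair $(U,\mathbf a)$ is *admissible* if there is a filtration $(\mathcal G_h)$ such that

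- $a_h$ is $\mathcal G_h$-measurable, and
- row $U_h$ is $\mathcal G_{h+1}$-measurable and consists of independent seeds that are independent of $\mathcal G_h$.

Thus actions may use past seeds and extra randomness, but no future seeds. Admissibility of $(U,U',\mathbf a)$ is defined likewise, with rows $(U_h,U'_h)$.

Let $U^j$ be $U$ with column $j$ taken from $U'$. For a model $\sigma$ on $S$ and a set $C\subseteq S$, define
$$\mathrm{Inf}(j,C)=\sup\ \Pr\big[X^\sigma(U,\mathbf a)\text{ and }X^\sigma(U^j,\mathbf a)\text{ differ on }C\text{ at some step}\big].$$
The supremum is over admissible $(U,U',\mathbf a)$. It is the value of a reachability problem in a finite MDP on pairs of states, so it can be computed from $\sigma$.

**Algorithm 2: SelectAndSimulate.** The input is a task $(R,r)$.

1. Choose a model $\sigma$ on a smallest possible set $S\supseteq R$. If there is none, output any policy.
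2. Set $C=R$. While some $j\in S\setminus C$ has $\mathrm{Inf}(j,C)>2\eta$, add $j$ to $C$.
3. Compute an optimal deterministic Markov policy $\hat\pi$ for the task in $\sigma$.
4. Output the following policy, with memory $\mu_h\in\Sigma^{S\setminus C}$ and $\mu_1=s_1[S\setminus C]$. At step $h$, form $\tilde s_h=(s_h[C],\mu_h)$ and play $a_h=\hat\pi_h(\tilde s_h)$. Draw $\mu_{h+1}$ from the predictions of $\sigma$ for $S\setminus C$ at $(\tilde s_h,a_h)$.

## 6 Theoretical Analysis

Section 6.2 states the main results and derives them from later lemmas. Section 6.3 collects two standard facts. Section 6.4 constructs the hard domain, and Sections 6.5 and 6.6 analyze the two procedures.

### 6.1 Assumptions

The upper bound uses only the product form of the transitions in Section 3. It needs no Superset Assumption, no reachability condition, and no bound on the in-degree of unnecessary features. The lower bounds hold even when the learner knows the family of domains. We do not impose the Superset Assumption on those families.

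### 6.2 Main Theorems

**Theorem 1 (Lower bound).** *Let $d\ge2$, $k\ge1$, $L\ge2$ and $n\ge dk+L+2$. Put*
$$q=\lfloor(n-dk-2)/L\rfloor,\qquad K=(q(d-1))^L.$$
*There is a family of FMDP–task pairs with $n$ features, $d$ actions and horizon at most $2n$, in which every task has $k$ indirect features. Every feature has in-degree at most $2$, apart from one unnecessary feature of in-degree $L$. For $W<d^k$, every $(\epsilon,\delta,W)$-learner for this family has*
$$N\ \ge\ K\left(1-\frac{\epsilon+\delta}{1-W/d^k}\right).$$
*The same bound holds on these FMDPs for one task announced before exploration, if a successful output must also read only necessary features.*

For example, take $d=2$, $k=1$, $n=2L+4$ and $\epsilon=\delta=1/8$. A learner that outputs Markov policies needs $2^{n/2-3}$ episodes, although each task has only two necessary features.

*Proof.* Use the FMDPs $E_{p,\theta}$ of Section 6.4, where $p$ ranges over $K$ passwords and $\theta\in\mathbb Z_d^k$. We may assume that the learner always outputs a $W$-state policy. By Lemma 3, a successful output $\pi$ has $\mathrm{pass}_\theta(\pi)\ge1-\epsilon$. Hence, for every $p$ and $\theta$,
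$$\mathbb E[1-\mathrm{pass}_\theta(\pi)]\le\epsilon+\delta.$$

Fix the learner's randomness and all coin values drawn during exploration. By Lemma 4, the output is independent of $\theta$ for at least $K-N$ passwords. For each such password, Lemma 5 shows that the average of $1-\mathrm{pass}_\theta(\pi)$ over $\theta$ is at least $1-W/d^k$. Averaging over $p$ and the fixed randomness gives
$$\epsilon+\delta\ge(1-N/K)(1-W/d^k).\qquad\square$$

**Theorem 2 (Matching upper bound).** *On every FMDP, ExploreAndBlame stops after*
$$O\!\left(\frac{B\,d^{J+1}|A|\,n^6H^6}{\epsilon^3}\log\frac{2nHd^J|A|}{\delta}\right)$$
*episodes. With probability at least $1-\delta$, the following holds simultaneously for all tasks of in-degree at most $J$. If the task has $k$ indirect features, SelectAndSimulate outputs an $\epsilon$-optimal $d^k$-state policy that reads only necessary features.*

*Proof.* Lemma 7 bounds the number of episodes. The event of Lemma 6 has probability at least $1-\delta$ and does not involve the task. On this event, Lemmas 9 and 10 give the stated properties. $\square$

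**Corollary 1.** *Fix $d\ge2$, $k\ge1$, $2\le J\le L$ and $\epsilon=\delta=1/8$. Consider FMDPs with $d$ actions, horizon at most $2n$ and in-degree at most $L$. Consider tasks with in-degree at most $J$ and at most $k$ indirect features. The optimal worst-case number of episodes is*

- *between $\Omega(n^L)$ and $O(n^{L+12}\log n)$ if $W\le d^k/2$;*
- *between $\Omega(n^J)$ and $O(n^{J+12}\log n)$ if $W\ge d^k$.*

*Proof.* Theorem 1 gives the first lower bound, and Theorem 2 gives the second upper bound. For the first upper bound, apply Theorem 2 with $L$ in place of $J$ and treat all features as named. The output is then Markov.

For the second lower bound, use the domain of Section 6.4 with $L=J$. Let the task name the dial and the flag, and pay $1$ at the last step if $f=1$. This task has no indirect features and does not depend on $p$.

Couple the runs as in Lemma 4. Exploration with the alarm off tries at most $N$ passwords. The probabilities with which its output dials the various passwords sum to at most $1$. Averaging over $p$ gives $(1-\epsilon)(1-\delta)\le(N+1)/K$, and $K=\Theta(n^J)$. $\square$

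The difficulty does not come from episodes, time-varying dynamics or unreachable states.

**Theorem 3 (Average reward).** *For every $\ell\ge1$ there is a family of stationary FMDP–task pairs with $n=\ell+6$ binary features, $\ell+2$ actions and rewards in $[0,1]$, such that:*

1. *The necessary features have in-degree at most $3$, and only one feature is unnecessary.*
2. *The diameter is $O(n^4)$. Every stationary Markov policy has an average reward independent of the start state, and has $\epsilon$-return mixing time $O(n/\epsilon)$.*
3. *A reward-free learner needs at least $\frac12e^{\ell/8}$ steps to output, with probability $3/4$, a stationary Markov policy whose average reward is within $1/40$ of optimal.*
4. *With one bit of memory, average reward within $1/500$ of optimal can be reached without exploration.*

Here the diameter is the largest optimal expected travel time between two states. The $\epsilon$-return mixing time is the time after which the expected average reward stays within $\epsilon$ of its limit. The proof is in Appendix A.

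### 6.3 Small Lemmas

**Lemma 1 (Shared Seed Lemma).** *$\Phi(P,\omega)$ has distribution $P$, and $\Pr[\Phi(P,\omega)\ne\Phi(Q,\omega)]\le2\|P-Q\|$.*

*Proof.* The first claim is rejection sampling. For the second, consider the first pair accepted for at least one of $P$ and $Q$. It is accepted for both with probability
$$\frac{\sum_x\min(P(x),Q(x))}{\sum_x\max(P(x),Q(x))}=\frac{1-\|P-Q\|}{1+\|P-Q\|}\ge1-2\|P-Q\|.\qquad\square$$

**Lemma 2 (Control Lemma).** *Let $(U,\mathbf a)$ be admissible. The expected total reward along $(X^\sigma(U,\mathbf a),\mathbf a)$ is at most that of the best deterministic Markov policy in $\sigma$. The same holds for the probability of meeting a given set of triples $(h,s,a)$.*

*Proof.* The current state and action are $\mathcal G_h$-measurable. Given $\mathcal G_h$, the next state has the distribution prescribed by $\sigma$. Backward induction therefore bounds the conditional future reward, or the conditional probability of meeting the set, by the optimal value function. $\square$

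### 6.4 The Password Domain

The actions are $\mathbb Z_d$. The features are

- a *coin* $c$ and a *flag* $f$;
- a *dial* $e=(e_{b,u})$, with blocks $b\in[L]$ and positions $u\in[q]$;
- *copies* $y_{j,t}$ for $j\in[k]$ and $t\in\mathbb Z_d$.

Constant features pad the total to $n$. All features start at $0$ and keep their values unless stated otherwise.

A *password* $p\in\mathbb Z_d^{L\times q}$ has exactly one nonzero entry in each block, so there are $K$ passwords. For a password $p$ and $\theta\in\mathbb Z_d^k$, an episode of $E_{p,\theta}$ has the following phases.

1. **Dial** ($qL$ steps, indexed by $(b,u)$ in lexicographic order). Call the step *open* if $u=1$ or $f=0$. If it is open, set $e_{b,u}\leftarrow a$ and $f\leftarrow\mathbf 1[a\ne0]$. Otherwise set $e_{b,u}\leftarrow0$ and $f\leftarrow1$.
2. **Alarm** (one step). Set $f\leftarrow1$ if $e$ agrees with $p$ at the $L$ nonzero positions of $p$, and $f\leftarrow0$ otherwise. Draw $c$ uniformly.
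3. **Load** (steps $j=1,\dots,k$). Set $y_{j,t}\leftarrow c$ for all $t$, and redraw $c$ uniformly. Call the copied value $w_j$.
4. **Scramble** (one step). Set $y_{j,t}\leftarrow y_{j,t}+(t-\theta_j)f$ for all $j,t$, and set $c\leftarrow0$.
5. **Answer** (steps $j=1,\dots,k$). Set $y_{j,t}\leftarrow y_{j,t}-a$ for all $t$.
6. **Check** (steps $j=1,\dots,k$). Set $c\leftarrow0$ if $c=0$ and $y_{j,\theta_j}=0$, and $c\leftarrow1$ otherwise.
7. **End** (one step). The episode *passes* if $c=0$.

The horizon is $H=qL+3k+3\le2n$. Each block of the dial holds at most one nonzero entry, so the alarm fires exactly when $e=p$. The episode passes exactly when the $k$ answers equal $w=(w_1,\dots,w_k)$.

The task $r^p$ names only $c$. It pays $\mathbf 1[a=p_{b,u}]$ at dial step $(b,u)$, and pays $1$ at the end for passing. The announced task $r^0$, used for the last claim of Theorem 1, pays only for passing.

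The transition of $y_{j,\theta_j}$ never depends on $f$. So for both tasks the necessary features are $c,y_{1,\theta_1},\dots,y_{k,\theta_k}$. The flag has in-degree $L$, and every other feature has in-degree at most $2$.

Let $E^{\rm on}_\theta$ be the variant in which the alarm always fires. Let $\mathrm{pass}_\theta(\pi)$ be the probability that $\pi$ passes in $E^{\rm on}_\theta$.

**Lemma 3 (Alarm Lemma).** *Suppose that in $E_{p,\theta}$ the policy $\pi$ is either (a) $\epsilon$-optimal for $r^p$, or (b) $\epsilon$-optimal for $r^0$ and reads only necessary features. Then $\mathrm{pass}_\theta(\pi)\ge1-\epsilon$.*

*Proof.* In case (a), the total reward is an integer at most $qL+1$, and $V^*=qL+1$. So with probability at least $1-\epsilon$, the policy plays $p$ and passes. This event has the same probability in $E^{\rm on}_\theta$.

In case (b), $V^*=1$. Forcing the alarm changes only unnecessary features, so it does not change the value of $\pi$. $\square$

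**Lemma 4 (Hidden Password Lemma).** *Fix the learner's randomness and all coin values drawn during exploration. For all but at most $N$ passwords $p$, the learner's output in $E_{p,\theta}$ is the same for every $\theta$.*

*Proof.* Run the learner with the alarm always off. The copies $y_{j,t}$ then agree across $t$ at all times, so this run depends on neither $p$ nor $\theta$. Its episodes produce at most $N$ completed dials. If $p$ is not among them, exploration in $E_{p,\theta}$ is identical to this run. The task given afterwards does not depend on $\theta$. $\square$

**Lemma 5 (Bottleneck Lemma).** *Every $W$-state policy satisfies $d^{-k}\sum_\theta\mathrm{pass}_\theta(\pi)\le W/d^k$.*

*Proof.* Draw $\theta$ uniformly and run $\pi$ in $E^{\rm on}_\theta$. Let $\mu$ be the memory on entering the first answer step. It is computed from states in which the copies have not yet been scrambled, so $(e,w,\mu)$ is independent of $\theta$. Also, $w$ is uniform and independent of the completed dial $e$.

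Put $z=w-\theta$. Then $z$ is uniform and independent of $(e,w,\mu)$. At the first answer step, the state has dial $e$, flag $1$, coin $0$ and copies $y_{j,t}=z_j+t$. The transitions of the answer phase do not involve $\theta$. Hence the answer vector has a distribution $\nu(\cdot\mid e,z,\mu)$ that depends on nothing else.

Given $e$ and $z$, the probability of passing is therefore
$$d^{-k}\sum_w\sum_\mu\Pr[\mu\mid e,w]\,\nu(w\mid e,z,\mu)\ \le\ d^{-k}\sum_\mu\sum_w\nu(w\mid e,z,\mu)\ \le\ \frac W{d^k}.\qquad\square$$

Under $r^p$, the hardness comes entirely from the late arrival of the task. A learner given $r^p$ in advance can play $p$ once, see which copies stay unchanged, and output an optimal Markov policy.

### 6.5 ExploreAndBlame

Let $F_J$ be the union of all closed sets whose features have in-degree at most $J$. It is closed, and it contains the necessary features of every task of in-degree at most $J$. Call the candidates $(h,i,\mathrm{Par}_{h,i})$ with $i\in F_J$ *true*.

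**Lemma 6 (Survival Lemma).** *With probability at least $1-\delta$, every true candidate stays live, and its prediction in every known cell is within $\alpha$ of the truth. In particular, $F_J\subseteq G$ throughout.*

*Proof.* Whether a transition is recorded is determined before its outcome is seen. So the values recorded for a true candidate in one cell may be treated as an initial segment of $m$ independent draws from the true distribution.

Apply Hoeffding's inequality to each subset of $\Sigma$. The empirical distribution of the $m$ draws is more than $\alpha$ from the truth with probability at most $2^de^{-2m\alpha^2}$. There are at most $nHd^J|A|$ pairs of a true candidate and one of its cells. All their predictions are thus accurate except with probability $\delta/2$.

Now fix one score of one true candidate. For each charge to it, let
$$\xi=\mathbb E_{x\sim P_{h,i}(\cdot\mid s_h,a_h)}[g(x)]-g(s_{h+1}[i]).$$
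Reveal each next state one feature at a time, in increasing order. Both the decision to charge and the test $g$ are determined before $s_{h+1}[i]$ is revealed. By the product form of the transitions, $\xi$ has conditional mean zero and lies in an interval of length $1$.

Hoeffding's lemma bounds the conditional mean of $e^{8\alpha\xi}$ by $e^{8\alpha^2}$. So $\exp(8\alpha\sum(\xi-\alpha))$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, $\sum(\xi-\alpha)$ ever exceeds $\tau$ with probability at most $e^{-8\alpha\tau}$. Over the at most $2nH$ scores of true candidates, this totals $\delta/2$.

Charges are made only at known cells. When the predictions are accurate, each charge (1) is at most $\xi-\alpha$. So outside the two failure events, no true candidate is discarded for its score. Since $F_J$ is closed, the rest of step 6 cannot remove a first feature of $F_J$ or a first true candidate either. $\square$

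**Lemma 7 (Counting Lemma).** *ExploreAndBlame always stops within the number of episodes stated in Theorem 2.*

*Proof.* A score grows by at most $1$ per episode and is never charged after exceeding $\tau$. Counting discarded candidates too, the scores of each kind sum to at most $Q=nHB(\tau+1)$.

In step 5 the observed terms of the two charges cancel, and the charges sum to more than $5\alpha-4\alpha=\alpha$. So step 5 occurs at most $Q/\alpha$ times. Step 4 occurs at most $mHBd^J|A|$ times. The number of episodes with $T<H$ is therefore at most
$$N_1=mHBd^J|A|+Q/\alpha.$$

In step 3, set aside the terms $-2\alpha$. The charges at step $h$ then telescope over $i$ to $v_h(s_h)-v_{h+1}(s_{h+1})$. This identity holds whatever next state is observed. Since $v_T(s_T)=\mathbf 1[T<H]$, the blame added in one episode is at least
$$v_1(s_1)-\mathbf 1[T<H]-2\alpha nH\ \ge\ \beta/2-\mathbf 1[T<H].$$

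After $N$ episodes we get $N\beta/2-N_1\le Q$, so $N\le2(Q+N_1)/\beta$. Substituting $\beta=\Theta(\epsilon/(nH))$ and $\alpha=\Theta(\epsilon/(nH)^2)$ gives the bound. $\square$

From now on, fix an outcome of exploration for which the event of Lemma 6 holds.

**Lemma 8 (Agreement Lemma).** *Let $\sigma$ be any model on a set $S$, and let $(U,\mathbf a)$ be admissible. With probability at least $1-\eta$, the trajectories $X^\sigma(U,\mathbf a)$ and $X(U,\mathbf a)$ agree on $S\cap F_J$ at every step.*

*Proof.* Let $\sigma_0$ be the model with which exploration stopped, and put $Y=X^{\sigma_0}(U,\mathbf a)$. By the stopping rule and Lemma 2, $(Y,\mathbf a)$ meets an unsettled triple with probability at most $\beta$.

Suppose that at step $h$ the triple $(h,Y_h,a_h)$ is settled, $X^\sigma$ agrees with $Y$ on $S$, and $X$ agrees with $Y$ on $F_J$. For $i\in S$, the predictions of $\sigma$ and $\sigma_0$ are within $5\alpha$. For $i\in F_J$, the true candidate is live and its cell is known. Its parents lie in $F_J$, so the true distribution is within $6\alpha$ of the prediction of $\sigma_0$.

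By Lemma 1, one of the two agreements fails at step $h+1$ with conditional probability at most $10\alpha n+12\alpha n$. The total failure probability is at most $\beta+22\alpha nH=\eta$. $\square$

Lemma 8 makes no claim about features outside $F_J$. In the Password domain, a model can be completely wrong about them.

### 6.6 SelectAndSimulate

Fix a task with necessary features $F\subseteq F_J$, and let $k=|F\setminus R|$.

**Lemma 9 (Selection Lemma).** *SelectAndSimulate finds a model, and its final sets satisfy $C\subseteq F$ and $|S\setminus C|\le k$.*

*Proof.* The true candidates form a model on $F$, so step 1 succeeds with $|S|\le|F|$. Since $R\subseteq C$, we have $|S\setminus C|\le k$.

Initially $C=R\subseteq F$. Suppose $C\subseteq F$, and take $j\in S\setminus F$ and any admissible $(U,U',\mathbf a)$. Because $F$ is closed, $X(U,\mathbf a)$ and $X(U^j,\mathbf a)$ are identical on $F$.

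Both $(U,\mathbf a)$ and $(U^j,\mathbf a)$ are admissible. Applying Lemma 8 to each shows that $X^\sigma(U,\mathbf a)$ and $X^\sigma(U^j,\mathbf a)$ agree on $C$ with probability at least $1-2\eta$. Thus $\mathrm{Inf}(j,C)\le2\eta$, and $j$ is not added. $\square$

**Lemma 10 (Private Simulation Lemma).** *The output policy $\pi$ is $\epsilon$-optimal.*

*Proof.* Let $\hat V$ be the optimal value of the task in $\sigma$.

First run a truly optimal policy in the true FMDP with seeds $U$, and let $\mathbf a$ be its actions. This pair is admissible and $R\subseteq S\cap F_J$. By Lemma 8, $X^\sigma(U,\mathbf a)$ earns the same rewards with probability at least $1-\eta$. Lemma 2 then gives
$$\hat V\ge V^*-H\eta. \tag{2}$$

Next run $\pi$, using seeds $U$ for the environment and independent seeds $U'$ for the memory updates. Let $\mathbf a$ now denote its actions. Then $(U,U',\mathbf a)$ is admissible, and the real trajectory is $X(U,\mathbf a)$. Let $\tilde U$ be $U$ with the columns in $S\setminus C$ taken from $U'$, and put $Y=X^\sigma(\tilde U,\mathbf a)$.

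Pass from $U$ to $\tilde U$ by swapping one column at a time with $U'$, keeping $\mathbf a$ fixed. Swapping columns preserves admissibility. Every $j\in S\setminus C$ has $\mathrm{Inf}(j,C)\le2\eta$, so each swap changes the model trajectory on $C$ with probability at most $2\eta$. There are at most $k$ swaps. Together with Lemma 8, this shows that the event
$$\mathcal E=\{Y\text{ agrees with the real trajectory on }C\text{ at every step}\}$$
has probability at least $1-(2k+1)\eta$.

On $\mathcal E$ we have $\tilde s_h=Y_h$ for all $h$, by induction. On $C$ this is the definition of $\mathcal E$. On $S\setminus C$, both sides are updated from the same state, action and seeds.

Consequently $a_h=\hat\pi_h(Y_h)$ on $\mathcal E$. So on $\mathcal E$, the pair $(Y,\mathbf a)$ equals the run of $\hat\pi$ in $\sigma$ with seeds $\tilde U$, whose unconditional expected reward is $\hat V$. Since $R\subseteq C$, the real run earns the same rewards on $\mathcal E$. Hence $V^\pi\ge\hat V-H(2k+1)\eta$. With (2),
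$$V^*-V^\pi\le2(k+1)H\eta\le\epsilon.\qquad\square$$

## 7 Discussion and Conclusion

The sample savings of feature selection extend to reward-free learning once the output policy can store every indirect feature. With less memory, the in-degree of the unnecessary features returns to the exponent. The policies of Theorem 2 read only necessary features, so they also stay near-optimal if the unnecessary features later change their dynamics.

Guo and Brunskill ask how important directed exploration is for finding parent sets. In the Password domain, no task-independent exploration finds them efficiently, however it is directed, while one episode directed by the task does. Theorem 2 shows that a policy with memory does not need them to be found.

Several questions remain. Our algorithm plans exactly in FMDPs, so it is not computationally efficient, and its polynomial factors are probably loose. The exact threshold is proved for episodic problems, whereas for average reward we show only a separation between no memory and one bit. It would also be useful to find natural conditions under which Markov outputs suffice.

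## Appendix A: Stationary Password Domain

This appendix proves Theorem 3. Fix $p\in\{0,1\}^\ell$ and $\theta\in\{0,1\}$, and put $\kappa=1/(1000\ell)$.

The binary features are a dial $e_1,\dots,e_\ell$, a lock $\lambda$, a reset bit $\rho$, a coin $c$, copies $y_0,y_1$, and an outcome $o$. All start at $0$. The actions are $\mathrm{flip}_1,\dots,\mathrm{flip}_\ell,\mathrm{guess}_0,\mathrm{guess}_1$.

Let $\Delta$ be the fraction of positions in which $e$ differs from $p$. A state is *split* if $y_0\ne y_1$. It is *alarmed* if $\rho=0$, $\lambda=1$ and $\Delta\le1/4$. Given the state and action, the next values are drawn independently as follows.

- $\rho'\sim\mathrm{Ber}(\kappa)$ and $c'\sim\mathrm{Ber}(1/2)$.
- If $\rho=1$, then $\lambda'=0$ and $e'=0$. Otherwise $\lambda'=\mathbf 1[\lambda=1\text{ or }a\text{ is a guess}]$ and $e_j'=e_j\oplus\mathbf 1[\lambda=0,\ a=\mathrm{flip}_j]$.
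- $o'\sim\mathrm{Ber}(3/4)$ if $\rho=0$ and $a=\mathrm{guess}_{y_\theta}$. Otherwise $o'\sim\mathrm{Ber}(1/4)$.
- $y'_\theta=c$ and $y'_{1-\theta}=c\oplus\mathrm{Ber}(\psi)$, where
$$\psi=\begin{cases}1/2&\text{if alarmed},\\ 1-\kappa&\text{if not alarmed, split, and }\rho=0,\\ \kappa&\text{if split and }\rho=1,\\ 0&\text{otherwise.}\end{cases}$$

The reward is $(o+1-\Delta)/2$, a sum of terms that each depend on one feature. Only $y_{1-\theta}$ is unnecessary, and all other features have in-degree at most $3$. This proves part 1.

**Mixing.** From any state, the next state has $\rho=1$ and $c=0$ with probability $\kappa/2$. The state after that is then all zero with probability at least $(1-\kappa)^2/8$, whatever the action. So every stationary Markov policy reaches the zero state in two steps with probability at least $\kappa/20$.

By Doeblin coupling, the chain has a unique stationary distribution, and its distance from that distribution after $t$ steps is at most $(1-\kappa/20)^{\lfloor t/2\rfloor}$. The expected $T$-step average reward is therefore within $40/(\kappa T)$ of its limit.

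**Diameter.** To reach a target state, repeat the following attempt, restarting whenever a stage fails.

1. Wait for a reset, flip the dial to $p$, and guess. An alarmed state is reached before another reset with probability at least $1/2$.
2. Wait until $\rho=1$. That state is split with probability $1/2$, and the split survives the reset with probability $\kappa$.
3. Play $\mathrm{flip}_1$ twice, flip the dial to its target value, and guess if the target has $\lambda=1$. This takes at most $\ell+3$ actions. With probability at least $1/2$, all of them are taken in split states with $\rho=0$.

After the last action, $e$ and $\lambda$ match the target. The features $y_\theta,y_{1-\theta},\rho,c,o$ all match it with probability at least $\frac12\cdot\kappa\cdot\kappa\cdot\frac12\cdot\frac14$. An attempt thus succeeds with probability $\Omega(\kappa^3)$ and has expected length $O(1/\kappa)$. The diameter is $O(\kappa^{-4})$, which completes part 2.

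**Good policies.** The average reward equals $7/8$ minus the long-run average of
$$\mathrm{loss}_\theta(s,a)=\tfrac14\mathbf 1[\rho=1\text{ or }a\ne\mathrm{guess}_{y_\theta}]+\tfrac12\Delta.$$
Consider the policy that flips the dial to $p$ while unlocked and then guesses $y_\theta$. In stationarity its loss is zero unless $\rho=1$ at the current step or one of the previous $\ell$ steps. Its average loss is at most $\kappa(\ell+1)\le1/500$.

Since $y_\theta$ is the previous value of $c$, one bit of memory implements this policy without knowing $\theta$. This proves part 4.

**No Markov policy is good for both values of $\theta$.** Fix $p$ and a stationary Markov policy. Consider its two stationary chains, for $\theta=0$ and $\theta=1$, driven by the same independent reset bits. Let $-T$ be the last time before $0$ with $\rho=1$. Then $T\ge2$ with probability $1-\kappa$.

Given the reset bits, the states at time $-T+1$ can be coupled to be equal and unsplit with probability at least $1-\kappa$. Indeed, in both chains $e=0$, $\lambda=0$, $o\sim\mathrm{Ber}(1/4)$, and $c$ and $y_\theta$ are independent fair bits. Given these, the state is split with probability at most $\kappa$.

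Transitions from unsplit, unalarmed states do not depend on $\theta$ and lead to unsplit states. So the chains can be kept equal until they are alarmed, after which $(e,\lambda)$ is frozen through time $0$. With probability at least $1-2\kappa$, then, $T\ge2$ and the coupling succeeds, so that the chains share $(e,\lambda)$ at time $-1$. On this event there are three cases for the losses at time $0$.

- *Alarmed at time $-1$.* Condition on this case, on $e$ and on the reset bits. The coin at time $-1$ is still fair. So in each chain, each of the 16 values of $(c,y_0,y_1,o)$ at time $0$ has probability at least $1/32$. At each of the 8 split values, the policy's probabilities of playing $\mathrm{guess}_{y_0}$ and $\mathrm{guess}_{y_1}$ sum to at most $1$. The two expected losses sum to at least $8\cdot\frac1{32}\cdot\frac14=\frac1{16}$.
- *Locked but not alarmed at time $-1$.* Then $\Delta>1/4$, and each loss is at least $1/8$.
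- *Unlocked at time $-1$.* In the chain with $\theta=0$, the action at time $0$ is a flip, with loss at least $1/4$, unless $\rho=1$ at time $0$ or the lock closes on the transition from time $-1$ or $0$. In stationarity the lock closes as often as it opens, which is with probability at most $\kappa$ per step. These exceptions have total probability at most $3\kappa$.

The two average losses therefore sum to at least $(1-5\kappa)/16$. For at least one $\theta$, the policy falls short of optimal by at least
$$\frac{1-5\kappa}{32}-\frac1{500}>\frac1{40}.$$

**Number of steps.** Run the learner for $N$ steps with $\psi$ always $0$. The law of this run depends on neither $p$ nor $\theta$. It can be coupled with both real runs until the first alarmed state.

Draw $p$ uniformly and independently of this run. By Hoeffding's inequality, each of its states is alarmed with probability at most $e^{-\ell/8}$. So with probability at least $1-Ne^{-\ell/8}$, the learner outputs the same policy for both values of $\theta$, and that policy fails for at least one of them.

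The failure probability, averaged over $p$ and $\theta$, is thus at least $(1-Ne^{-\ell/8})/2$. For this to be at most $1/4$ we need $N\ge\frac12e^{\ell/8}$. This proves part 3. $\square$
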